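# Feature-Learning ReLU Networks Become Variance-Limited at the Square Root of Their Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of width $N$ is variance-limited once most of its test error comes from its random initialization. Atanasov et al. (2023) observed that, for polynomial regression on the sphere, this happens near sample size $P\sim\sqrt N$ and that feature learning postpones it. We prove both statements for two-layer ReLU networks trained to interpolation by gradient flow, including in the mean-field limit at small fixed feature-learning strength $\gamma$. For generically perturbed polynomial targets on $\mathbb S^d$, $d\ge13$, an ensemble of $E$ networks has test error
$$P^{-3/d+o(1)}\Big(\frac1{\gamma P^2}+\frac1{\gamma^2NE}\Big)$$
in a range of parameters containing the transition. The onset is therefore at $P^*=(\gamma N)^{1/2+o(1)}$ in every such dimension. The variance does not plateau there, and at fixed $\gamma$ the bias decays faster than infinite-width kernel regression allows. Both effects come from the motion of the ReLU kinks during training.

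## 1 Introduction

Wide networks have two well-studied limits. In the lazy limit they perform regression with the neural tangent kernel (NTK) (Jacot et al., 2018; Chizat et al., 2019). In the mean-field limit their neurons move by an amount independent of the width (Mei et al., 2018). To use either limit, one must know how much data a network can be given before its width matters.

Atanasov et al. (2023) posed this question and measured the sample size at which ensembling removes half of the error. They found $P^*\sim\sqrt N$, with a later onset for richer networks. Their explanation compares an infinite-width error $P^{-2}$ with a variance $1/N$, and models feature learning through a noisy final kernel.

A proof requires matching upper and lower bounds at the end of a nonconvex, nonsmooth training process. The final error is far smaller than the fluctuations present early in training, so bounding those fluctuations is not enough. We obtain the following results for two-layer networks.

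- We determine the learning curve jointly in sample size, width, ensemble size and feature-learning strength $\gamma$, up to a factor $P^{o(1)}$.
- We prove that the onset is at $\sqrt{\gamma N}$. This gives the square-root law and quantifies the delay due to feature learning.
- We show that the trained network beats, by a power of $P$, every regression with the initial or the final infinite-width NTK.
- We derive these results from an explicit decomposition of the trained network into sampling noise and initialization noise. No Gaussian equivalence or hypothesis on the training trajectory is assumed.

### 1.1 Related Works

Geiger et al. (2020) and Bahri et al. (2021) describe the $1/N$ correction at fixed sample size. Joint laws in $N$ and $P$ are available for random feature models (Maloney et al., 2022; Defilippis et al., 2024), where the features do not move. Bordelon et al. (2025) give a solvable model in which feature learning improves exponents for targets outside the initial kernel's Hilbert space. Our targets lie well inside that space.

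Bordelon & Pehlevan (2023) compute fluctuations of mean-field networks by field-theoretic methods. Chen et al. (2020) prove a central limit theorem and show that, for exact fitting, fluctuations on the training set vanish when $N\to\infty$ before $t\to\infty$. The closest finite-width result is that of Glasgow & Bruna (2026). For smooth activations, and assuming fast decay of the population loss, they bound the squared distance to the mean-field predictor by $\tilde O(1/N)$ uniformly in time, with corresponding bounds for finite samples. We start from the same kind of coupling. Upper bounds at the Monte Carlo scale do not locate the onset, since both terms of our learning curve are polynomially smaller.

Chizat et al. (2026) prove local polynomial convergence of the population flow for ReLU networks with one sign of output weight. Lemma 5 is a small-amplitude, two-sign version of their energy and interpolation argument. Superconvergence and saturation of kernel interpolation are classical (Schaback & Wendland, 2002; Schaback, 2018; Wenzel, 2026), and our duality arguments come from that literature. Lemma 12 uses Maurey's sampling method, as in Rudelson & Vershynin (2008).

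## 2 Problem Setup and Notation

The inputs $X=\{x_1,\dots,x_P\}$ are independent and uniform on $\mathbb S^d\subset\mathbb R^{d+1}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm of the uniform probability measure. Their empirical versions carry a subscript $P$, and $H^j$ denotes the Sobolev space. The generalization error is $E_g(f)=\|f-y\|^2$.

Labels are noiseless, with target
$$y=Y+\varsigma y_1,\qquad Y(x)=Q_{k_0}(x_*\cdot x).$$
Here $x_*$ is a unit vector, $Q_{k_0}$ is the Gegenbauer polynomial of even degree $k_0\ge2$, and $\varsigma>0$ is fixed but arbitrarily small. The perturbation $y_1$ has independent $\mathcal N(0,(1+l)^{-2(n+d)})$ coefficients on the orthonormal harmonics of each even degree $l$, conditioned on $\|y_1\|_{H^n}\le1$. It serves only to exclude degenerate motion of the neurons.

For $\theta=(a,w)$, let $\phi_\theta(x)=a(w\cdot x)_+$ and $g_\theta=\nabla_\theta\phi_\theta$. The initial neurons $\xi_i$ are independent and uniform on $\{\pm1\}\times\mathbb S^d$. We subtract the initial output and train both layers:
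$$f=\frac1{\gamma N}\sum_{i=1}^N(\phi_{\theta_i}-\phi_{\xi_i}),\qquad \dot\theta_i=-\langle r,g_{\theta_i}\rangle_P,\qquad r=\gamma(f-y).\tag{1}$$
The derivative of the ReLU at zero may be any measurable selection from $[0,1]$, and our results hold for every absolutely continuous solution. The output scale of Atanasov et al. is $\alpha=1/(\gamma\sqrt N)$. Fixed $\gamma$ is the mean-field scaling.

With infinite width and infinite data, (1) becomes the *population flow*
$$\partial_t\bar\theta_t(\xi)=-\langle\bar r_t,g_{\bar\theta_t(\xi)}\rangle,\qquad\bar\theta_0(\xi)=\xi,\qquad \bar r_t=\mathbb E_\xi\phi_{\bar\theta_t(\xi)}-\gamma y.$$
Its NTK is $K_t(x,x')=\mathbb E_\xi\, g_{\bar\theta_t}(x)\cdot g_{\bar\theta_t}(x')$, and we write $K=K_\infty$.

"With high probability" means with probability tending to one as $P\to\infty$. We write $U\prec V$, or $U=O_\prec(V)$, if for every $\epsilon>0$ we have $|U|\le P^\epsilon V$ with high probability, simultaneously over all free parameters. We write $U\approx V$ if $U\prec V$ and $V\prec U$. Finally,
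$$m=\tfrac{d+1}2,\qquad h=P^{-1/d},\qquad \sigma=\sqrt{\gamma/P}+\sqrt{P/N}.$$

## 3 Results

### 3.1 Finite width adds a variance term that decays with sample size

**Theorem 1.** *Fix $d\ge13$, an even $k_0\ge2$, and a sufficiently large integer $n$. There are $\gamma_0,\varsigma_0,\kappa>0$ such that the following holds for every fixed $\varsigma\in(0,\varsigma_0]$ and $C_0$. Let $P\to\infty$ with*
$$P^{2-\kappa}\le N\le P^{C_0},\qquad P^{-1/d}\le\gamma\le\gamma_0,\qquad 1\le E\le P^\kappa.\tag{2}$$
*Train $E$ independently initialized networks on the same data. With high probability over the target, data and initializations, they all converge to interpolants, and their average $\bar f$ satisfies*
$$E_g(\bar f)\approx P^{-3/d}\Big(\frac1{\gamma P^2}+\frac1{\gamma^2NE}\Big).$$

The lower bound on $\gamma$ says that neurons move at least as far as the spacing of the data. In this range, $E$ networks of width $N$ have the same error exponent as one network of width $NE$.

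### 3.2 Feature learning delays the transition

**Corollary 2.** *In Theorem 1, take $E=\lfloor P^\kappa\rfloor$, let $f$ be one member of the ensemble, and fix $\epsilon>0$. Then, in probability,*
$$\frac{E_g(\bar f)}{E_g(f)}\longrightarrow\begin{cases}1&\text{if }P\le(\gamma N)^{1/2-\epsilon},\\0&\text{if }P\ge(\gamma N)^{1/2+\epsilon}.\end{cases}$$

For $C_0\ge3$, both sides of the threshold lie in (2) for every admissible $\gamma$. If $\gamma=N^{-b}$ with $0<b<1/(2d+1)$, the onset exponent is $(1-b)/2$. At fixed $\gamma$ it is $1/2$.

### 3.3 The trained network outperforms its initial and final kernels

**Proposition 3.** *For $t\in\{0,\infty\}$ and any $P$ points, every $f$ in the span of the functions $K_t(\cdot,x_\mu)$ has $E_g(f)\gtrsim P^{-2-2/d}$.*

This is the usual saturation bound, proved in Appendix C for completeness. By Theorem 1, a network with fixed $\gamma$ and $N\ge P^2$ has error $P^{-2-3/d+o(1)}$. So the limiting final kernel does not account for the asymptotic benefit of feature learning.

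## 4 Sampling noise plus initialization noise

### 4.1 An explicit description of the trained network

Let $U_t(\xi)$ be the Jacobian at $\bar\theta_t(\xi)$ of the flow, from time $t$ to time $\infty$, of the vector field $\theta\mapsto-\langle\bar r_s,g_\theta\rangle$. Define
$$\Gamma_t(x',x)=\mathbb E_\xi\, g_{\bar\theta_\infty}(x')^\top U_t\,g_{\bar\theta_t}(x),\qquad B_x=-\int_0^\infty\bar r_t(x)\,\Gamma_t(\cdot,x)\,dt .$$
The function $B_x$ is the direct effect of a sample at $x$ on the final output. The two noise terms are
$$B=\frac1P\sum_\mu B_{x_\mu}-\mathbb E_xB_x,\qquad \eta=\frac1N\sum_i\big(\phi_{\bar\theta_\infty(\xi_i)}-\phi_{\xi_i}\big)-\gamma y .$$
Given the target, each is a centered average of independent terms. Let $I$ denote minimum-norm interpolation on $X$ with kernel $K$.

**Theorem 4.** *Under the assumptions of Theorem 1, with high probability each network converges to an interpolant $f$, and*
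$$\big\|\gamma(f-y)-(1-I)(B+\eta)\big\|\prec P^{-2\kappa}h^{m+1}\sigma .$$

Theorem 4 is proved in Appendix F, and Theorem 1 and Corollary 2 in Appendix G.

### 4.2 Explaining the exponents

This subsection is heuristic. Interpolation removes frequencies below $1/h$, so the error is the part of $B+\eta$ above that frequency.

A neuron contributes a difference of two ReLUs whose kinks are about $\gamma$ apart. When $\gamma\ge h$, the data resolve the two kinks, and each leaves squared error $h^3$. This gives the variance $h^3/(\gamma^2N)$.

With a fixed kernel, each sample leaves a sharp singularity, and these give error $h^2/P^2$. With moving neurons, the singularity is smeared along their paths. It survives only where a neuron moves almost tangentially to the sample's activation boundary, which is a fraction $h/\gamma$ of that boundary. This gives the bias $h^3/(\gamma P^2)$.

The factor $h^3$ cancels between the two terms, so the onset exponent does not depend on $d$.

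## 5 Conclusion

We proved the square-root onset, and its delay by feature learning, for ReLU networks trained to interpolation. The variance keeps decreasing through the transition, and the bias exponent depends on the path taken by the features.

The theorem covers two layers, spherical initialization, generic targets, $d\ge13$, and $\gamma$ below a constant. It determines exponents, and follows the learning curve only a small power of $P$ beyond the onset. The main experiments of Atanasov et al. use three layers, $d=9$ and unperturbed polynomials, and that setting is not covered.

## A Preliminaries

Throughout, $1/2\le|a|,|w|\le2$. A *slab* of width $\delta$ is a set $\{x:|\omega\cdot x|\le\delta\}$ with $\omega\in\mathbb S^d$. We write $\operatorname{dist}$ for spherical distance modulo sign, $C(x,\delta)$ for the corresponding ball, and $|\Omega|$ for uniform measure. Put $\beta(z)=(1+|z|)^{-4}$.

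**Harmonic analysis.** Let $Av(\omega)=\int(\omega\cdot x)_+v(x)\,dx$. This operator multiplies harmonics of degree $l$ by a number of size $\asymp(1+l)^{-m-1}$ if $l$ is even or $l=1$, and by zero otherwise (Bach, 2017). Let $\mathcal X$ be the space of even functions plus linear functions. It contains $\phi_\theta$ and the components of $g_\theta$.

Fix a smooth nonincreasing $\chi$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\Pi_{\le k}$ multiply degree $l$ by $\chi(l/k)$, and set $\Pi_{>k}=1-\Pi_{\le k}$ and $\Pi_k=\Pi_{\le k}-\Pi_{\le k/2}$. Let $\tilde\Pi_k=\Pi_{\le8k}-\Pi_{\le k/16}$. Sums over frequencies are dyadic.

The $j$th derivatives of the kernel of $\Pi_{\le k}$ are $O(k^{d+j}(1+k|x-x'|)^{-M})$ for every $M$ (Dai & Xu, 2013, §2.6). Since $\phi_\theta$ and $g_\theta$ are linear on each side of $w^\perp$, it follows that
$$|\Pi_{>k}g_\theta(x)|+k|\Pi_{>k}\phi_\theta(x)|\lesssim(1+k|w\cdot x|)^{-M}\qquad(k\ge1).\tag{3}$$
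If a measure $\mu$ gives mass at most $\lambda k^{-d}$ to each cap of radius $1/k$, the kernel bound and Schur's test give
$$\int|\nabla^jF|^2d\mu\lesssim\lambda k^{2j}\|F\|^2\quad\text{for polynomials }F\text{ of degree}\le2k.\tag{4}$$
Two-dimensional marginals of $x$ have bounded density, so for $|\omega-\omega'|\le1$,
$$\mathbb E_x\,\beta(k\omega\cdot x)\beta(k\omega'\cdot x)\lesssim k^{-1}(1+k|\omega-\omega'|)^{-1}.\tag{5}$$

**Concentration.** By Bernstein's inequality, an average of $M$ independent centered terms with second moment at most $s^2$ and norm at most $L$ is $O_\prec(s/\sqrt M+L/M)$. This also holds in Hilbert space (Pinelis, 1994). It holds for self-adjoint operators in operator norm when $s^2$ bounds the norm of the second moment and $P^Cs^2$ bounds its trace (Minsker, 2017).

These bounds fail with probability smaller than any power of $P$, so polynomial nets make them uniform over finite-dimensional parameters. Discontinuities are handled by the bracket
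$$|g_\theta(x)-g_{\theta'}(x)|\lesssim|\theta-\theta'|+\mathbf 1\{|w\cdot x|\le|\theta-\theta'|\}.\tag{6}$$
Every event concerning the initialization in Appendices C–F is of this kind, so it holds for all ensemble members at once.

## B The population flow

### B.1 Regularity and decay

The flow preserves $|a|=|w|$. Put $\omega=w/|w|$, $V_t=A\bar r_t$ and $v_t=\nabla V_t$. A neuron of sign $\pm$ obeys $\dot\omega=\mp v_t(\omega)$ and $\partial_ta^2=\mp2a^2V_t(\omega)$.

Let $p_t^\pm$ be the density of directions of neurons of sign $\pm$, weighted by $a^2$, and let $p_t=p_t^++p_t^-$. With $L_pV=-\operatorname{div}(p\nabla V)+2pV$,
$$p_0^\pm=\tfrac12,\quad\partial_tp^\pm=\mp L_{p^\pm}V,\quad \bar r=A(p^+-p^-)-\gamma y,\quad\partial_t\bar r=-K_t\bar r,\quad K_t=AL_{p_t}A.$$
By symmetry, $p^\pm$ and $\bar r$ are even. Let $\omega_t^\pm(\omega)$ be the direction at time $t$ of the neuron of sign $\pm$ that ends at $\omega$.

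**Lemma 5.** *For small $\gamma_0$, the flow exists globally and converges. With $n_1=(n-4d)/(d+1)$,*
$$\|\bar r_t\|_{H^{4d}}+\|\partial_t\bar r_t\|_\infty\lesssim b(t):=\gamma(1+t)^{-n_1}.$$
*Moreover, $p_t^\pm-\frac12$ and $\omega_t^\pm-\mathrm{id}$ are $O(\gamma)$ in $C^{3d}$, uniformly in $t$.*

*Proof.* Local existence in $H^n$ follows by iteration, since $p^\pm\in H^n$ gives $V\in H^{n+2}$. Use the norms $\|v\|_{H^j}=\|L_1^{j/2}v\|$. Work on an interval where $\|\bar r\|_{H^n}\le2\gamma\|y\|_{H^n}$ and $\|p^\pm-\frac12\|_{C^1}$ is below a small constant.

On this interval $\partial_t\|\bar r\|^2\le-c_1\|\bar r\|_{H^{-m}}^2$. Interpolating between $H^{-m}$ and $H^n$ gives
$$\|\bar r_t\|_{H^j}\lesssim\gamma(1+t)^{-(n-j)/2m}\qquad(0\le j\le n).$$
Thus $\int\|V_t\|_{C^{3d+2}}dt\lesssim\gamma$. This gives the $C^{3d}$ bounds and improves the assumption on $p^\pm$. The transport estimate
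$$\partial_t\|p^\pm-\tfrac12\|_{H^n}\lesssim\|V\|_{H^{n+2}}+\|V\|_{C^2}\|p^\pm-\tfrac12\|_{H^n}$$
gives $\|p_t-1\|_{H^n}\lesssim\gamma t$. Finally, the Sobolev product inequality yields
$$\tfrac12\partial_t\|\bar r\|_{H^n}^2\le-\|V\|_{H^{n+1}}^2+C\|V\|_{H^{n+1}}\big(\|p-1\|_\infty\|V\|_{H^{n+1}}+\|p-1\|_{H^n}\|V\|_{C^1}\big).$$
The right side is at most $C\gamma^2t^2b(t)^2$, whose integral is $O(\gamma^4)$. This improves the assumption on $\bar r$, so the interval is $[0,\infty)$. ∎

We record three consequences.

First, $K_t$ is an $O(\gamma)$ perturbation of the multiplier $A^2L_1$. On $\mathcal X$ it is therefore an isomorphism $H^j\to H^{j+2m}$ for $|j|\le2d$. The reproducing kernel Hilbert space of $K$ is $\mathcal H=H^m\cap\mathcal X$, with $\langle f,f'\rangle_{\mathcal H}=\langle K^{-1}f,f'\rangle$.

Second, $K(x,x')$ is the integral of a $C^{3d}$ function over the lune $\{\omega\cdot x>0,\ \omega\cdot x'>0\}$. It is therefore $C^{3d}$ in polar coordinates about $x$, so $|\nabla^j_{x'}K|\lesssim\operatorname{dist}(x,x')^{1-j}$ for $1\le j\le d+3$. Subtracting a Taylor polynomial at $x'$ gives, for large $k$,
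$$|(K\Pi_k)(x,x')|+|(K\tilde\Pi_k)(x,x')|\lesssim k^{-1}(1+k\operatorname{dist}(x,x'))^{-d-2}.\tag{7}$$

Third, let $K_0Y=\lambda_0Y$. Duhamel's formula on bounded time intervals, together with the decay of $b$, gives a constant $c_0\ne0$ such that
$$\bar r_t=-\gamma e^{-\lambda_0t}Y+o(\gamma),\qquad\omega_t^\pm(\omega)=\omega\pm c_0\gamma e^{-\lambda_0t}\nabla Y(\omega)+o(\gamma).\tag{8}$$
Here $o(\gamma)/\gamma\to0$ uniformly as $\gamma_0,\varsigma_0\to0$, and the second formula also holds after one time derivative.

### B.2 Generic neurons keep moving

**Lemma 6.** *Let $q\le8$ and $J\ge C(1+t)^{1/d}$, with $C$ large. Let $e_i$ be unit tangent vectors at $\omega_i$, for $i\le q$. Suppose each pair has either $\operatorname{dist}(\omega_i,\omega_j)\ge C/J$, or $\omega_i=\omega_j$ and $e_i\perp e_j$. Then*
$$\Pr_y\big(|e_i\cdot v_t(\omega_i)|\le\gamma\tau\text{ for all }i\big)\lesssim(\tau J^{n+d+1})^q.$$

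*Proof.* Define even functions $\psi_i$ by letting $A\psi_i$ be the even part of $J^{-d-5/2}\partial_{e_i}\Pi_J(\omega_i,\cdot)$. Then $\|\psi_i\|\asymp1$ and $\|A\psi_i\|_{C^1}\lesssim J^{-1/2}$. The matrix $\partial_{e_i}A\psi_j(\omega_i)$ has diagonal entries $\asymp J^{-1/2}$. Its other entries vanish by symmetry or are small by kernel localization. Its least singular value is therefore $\gtrsim J^{-1/2}$.

Compare two admissible targets with $y-y'=\psi=\sum s_i\psi_i$. Put $e=\bar r-\bar r'+\gamma\psi$ and $u=\sup_\xi|\bar\theta-\bar\theta'|$, both zero initially. We have
$$\dot e=-K_te+\gamma K_t\psi-(K_t-K_t')\bar r',$$
and $\|K_t-K_t'\|_{L^2\to L^2}\lesssim u$ by (6). Hence
$$\partial_t\|e\|\lesssim\gamma J^{-d-1}|s|+b(t)u,\qquad\dot u\lesssim b(t)u+\|e\|+\gamma J^{-1/2}|s|.$$
Since $\int(1+t)b(t)\,dt\lesssim\gamma$, these give $\|e_t\|\lesssim\gamma|s|(tJ^{-d-1}+\gamma J^{-1/2})$. This is a small multiple of $\gamma J^{-1/2}|s|$.

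As $\|Ae\|_{C^1}\lesssim\|e\|$, the vectors $(e_i\cdot v_t(\omega_i))_i$ of the two targets differ by $\gtrsim\gamma J^{-1/2}|s|$. On each translate of $\operatorname{span}(\psi_i)$, the event therefore has diameter $O(\tau J^{1/2})$ in $s$. The conditional Gaussian density of $s$ is $O(J^{q(n+d)})$, and conditioning on $\|y_1\|_{H^n}\le1$ costs a constant factor. ∎

Taking $q=3$ at one point gives $\mathbb E_y|v_t(\omega)|^{-2}\lesssim\gamma^{-2}(1+t)^{2(n+d+1)/d}$. Since $3/(d+1)>2/d$, for large $n$ Markov's inequality gives
$$\sum_{j\ge0}(1+j)^3b(j)^2O_j\prec\gamma,\qquad O_j:=b(j)\int_j^{j+1}\!\!\int|v_t(\omega)|^{-2}d\omega\,dt.\tag{9}$$

## C Kernel interpolation on random points

Set $T=h^{-2m}=P/h$. To account for close pairs of samples, define
$$q_\mu=\min\big(h,\min_{\mu'\ne\mu}\operatorname{dist}(x_\mu,x_{\mu'})\big),\qquad\nu=\sum_\mu q_\mu^{-1}\delta_{x_\mu}.$$
A union bound over pairs gives $\max_\mu q_\mu^{-1}\prec h^{-2}$.

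**Lemma 7.** *Over any deterministic family of at most $e^s$ sets, with $s\ge\log P$, we have $\nu(\Omega)\prec T|\Omega|+s/h^2$.*

*Proof.* Fix $\Omega$ and $q<h$. By Chernoff's bound, with probability $1-e^{-3s}$,
$$Z:=\sum_\mu|\Omega\cap C(x_\mu,q)|\lesssim q^d(P|\Omega|+s).$$
Reveal the samples in order. The conditional probability that the next one lies in $\Omega$ and within $q$ of an earlier one is at most $Z$. By the martingale Chernoff bound, there are $O(PZ+s)$ such samples, with probability $1-e^{-3s}$. Repeating in reverse order gives
$$\#\{\mu:x_\mu\in\Omega,\ q_\mu\le q\}\lesssim P^2q^d|\Omega|+s.$$
For $q=h$ this is the ordinary Chernoff bound. Divide by $q$, sum over dyadic $q$, and take a union bound. ∎

In particular, $\nu(\mathbb S^d)\prec T$, and slabs of width $\delta\ge h$ have $\nu$-mass $O_\prec(T\delta)$.

Define $\Sigma$ on $\mathcal H$ by $\langle f,\Sigma f'\rangle_{\mathcal H}=\langle f,f'\rangle_P$. Its range is $\mathcal H_X=\operatorname{span}K(\cdot,x_\mu)$. On $\mathcal H$, the operator $I$ is the orthogonal projection onto $\mathcal H_X$, so $1-I=\lim_{t\to\infty}e^{-t\Sigma}$. Set
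$$\ell_t=\max\big(h,(1+t)^{-1/2m}\big).$$
On $L^2(dx+\nu)$ we use the Hilbert norm
$$\|v\|_*^2=\inf_{v=v_1+v_2,\ v_1\in\mathcal H}\Big(\|v_1\|_{\mathcal H}^2+T\|v_2\|^2+\|v_2\|_{L^2(\nu)}^2\Big).$$

**Lemma 8.**

(a) *We have $\|Iv\|_{\mathcal H}\lesssim\|v\|_*\prec\sqrt T\sup|v|$ and $\|(1-I)v\|\prec h^m\|v\|_*$. On $\mathcal H_X$, $\|\Sigma^{-1}\|\prec P/h^2$.*

(b) *For $f\in\mathcal H$, $0\le t\le\infty$ and $0\le j\le m$,*
$$\|e^{-t\Sigma}f\|+\|(1+t\Sigma)^{-1}f\|\prec\ell_t^m\|f\|_{\mathcal H},\qquad\|e^{-t\Sigma}f\|_{\mathcal H}\prec\ell_t^j\|f\|_{H^{m+j}}.$$

(c) *We have $\|g_\theta\|_*\prec\sqrt P$. For $f\in\mathcal H$,*
$$|\langle f,g_\theta\rangle_P|\prec\ell_t^{-d/2}\Big(\|\Sigma f\|_{\mathcal H}+\frac{\|f\|_{\mathcal H}}{1+t}\Big),$$
*and the last term can be omitted when $\ell_t=h$.*

*Proof.* By the operator Bernstein inequality, $\|\cdot\|_P$ and $\|\cdot\|$ are comparable on polynomials of degree at most $P^{-\epsilon}/h$. By (4), $\|\Pi_kf\|_P^2\prec(1+k^d/P)\|\Pi_kf\|^2$. Summing the higher blocks gives
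$$\|f\|\prec\|f\|_P+h^m\|f\|_{\mathcal H}.\tag{10}$$

(a) Interpolate $v$ by disjoint even bumps supported on the sets $C(x_\mu,q_\mu/3)$. The squared $H^j$ norm of this function is $O(\sum v(x_\mu)^2q_\mu^{d-2j})$ for $j=0$ and $j=2m$, and hence for $j=m$ by operator interpolation. So $\|Iv\|_{\mathcal H}\lesssim\|v\|_{L^2(\nu)}$.

This gives the first bound and the bound on $\Sigma^{-1}$. The bound by $\sup|v|$ follows from $\nu(\mathbb S^d)\prec T$. For the remaining bound, apply (10) to $(1-I)v_1$ and $Iv_2$, using $\|v_2\|_P\le h^m\|v_2\|_{L^2(\nu)}$.

(b) Both functions in the first bound have empirical norm $O((1+t)^{-1/2}\|f\|_{\mathcal H})$, so (10) applies. Interpolation gives $\|e^{-t\Sigma}f'\|_{H^{m-j}}\prec\ell_t^j\|f'\|_{\mathcal H}$. Now use $\langle e^{-t\Sigma}f,f'\rangle_{\mathcal H}=\langle K^{-1}f,e^{-t\Sigma}f'\rangle$.

(c) By (3) and Lemma 7, for $1\le k\le h^{-2}$,
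$$\|\Pi_{\le k}g_\theta\|_{\mathcal H}\lesssim k^{d/2},\qquad\|\Pi_{>k}g_\theta\|_*\prec\sqrt{T/k},\qquad\|\Pi_{>k}g_\theta\|_P\prec k^{-1/2}.\tag{11}$$
Taking $k=1/h$ gives $\|g_\theta\|_*\prec\sqrt P$. This settles the case $\ell_t=h$, because $\langle f,g_\theta\rangle_P=\langle\Sigma f,Ig_\theta\rangle_{\mathcal H}$. Otherwise split $g_\theta$ at $k=1/\ell_t$ and use $\|f\|_P^2\le\|f\|_{\mathcal H}\|\Sigma f\|_{\mathcal H}$. ∎

*Proof of Proposition 3.* The even function $u=K_t^{-1}y$ has $\|u\|\gtrsim1$ and bounded $C^{2m}$ norm. Choose an even cutoff $0\le\vartheta\le1$ that equals one at the points, has support of small constant measure, and has $j$th derivatives $O(h^{-j})$. Then $\psi=(1-\vartheta)u$ vanishes at the points, so
$$1\lesssim\langle u,\psi\rangle=\langle y-f,K_t^{-1}\psi\rangle\lesssim h^{-2m}\|y-f\|.\qquad∎$$

## D The two noise terms

Put $\varphi_x(\omega)=(\omega\cdot x)_+$. Moving every neuron by $\epsilon g_\theta(x)$ at time $t$ preserves $|a|=|w|$ to first order and adds $\pm\epsilon L_{p_t^\pm}\varphi_x$ to $p_t^\pm$. The subsequent flow, with $V$ held fixed, carries a density $p_t^\pm F$ to $p_\infty^\pm\,F\circ\omega_t^\pm$. Therefore
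$$\Gamma_t(\cdot,x)=A\sum_\pm p_\infty^\pm\,\big(L_{p_t^\pm}\varphi_x/p_t^\pm\big)\circ\omega_t^\pm .$$
In particular, $\Gamma_t:L^2\to H^{2m}$ is uniformly bounded. The definition of $\Gamma_t$ also gives $\|B_x\|_{\mathcal H}\lesssim\gamma$.

The spherical Laplacian of $\varphi_x$ is $\delta(\omega\cdot x)-d\,\varphi_x$. Hence $B_x=AM_x$, where
$$M_x(\omega)=\sum_\pm p_\infty^\pm(\omega)\int_0^\infty\bar r_t(x)\Big[\delta(\omega_t^\pm\cdot x)+(c_t^\pm(\omega)\cdot x)\mathbf 1\{\omega_t^\pm\cdot x>0\}\Big]dt$$
and the $c_t^\pm$ are bounded in $C^4$. Let $M_x^0$ be the part containing $\delta$. It is even in $\omega$, and $\|\Pi_k(M_x-M_x^0)\|\lesssim\gamma k^{-1/2}$.

### D.1 Upper bounds

**Lemma 9.** *Let $c=1/(12(n+d+2))$. For dyadic $k\ge16$, put $\rho=1/(k\gamma)$. Then*

(a) $\mathbb E_x\|\Pi_kB_x\|^2\prec\gamma k^{-d-3}\log k$;

(b) $\int_U\|\Pi_kB_x\|^2dx\prec\gamma k^{-d-3}\rho^c(1+|U|/\rho)$ *for every set $U$ and $k\le P$;*

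(c) $\mathbb E_x\|\mathbf 1_{C(x,R/k)}\Pi_kB_x\|^2\prec\gamma k^{-d-3}R^{d+8}\rho^{c/2}$ *for $R\ge1$ and $1/\gamma\le k\le P$.*

*Proof.* We treat each sign separately and drop it from the notation. Define
$$a_j(\omega,x)=\int_j^{j+1}\beta(k\omega_t\cdot x)\,dt,\quad\Upsilon_j(x)=k\int a_j^2\,d\omega,\quad\Upsilon_j'(x)=k\int\beta(k\omega\cdot x)a_j\,d\omega .$$
Cauchy–Schwarz gives $\Upsilon_j'^2\lesssim\Upsilon_j\lesssim1$. Kernel localization gives $|\Pi_kM_x|\lesssim k\sum_jb(j)a_j$. Thus
$$\|\Pi_kM_x\|^2\lesssim k\sum_j(1+j)^2b(j)^2\Upsilon_j(x),\tag{12}$$
and the same holds for $M_x^0$.

*Occupation times.* On $[j,j+1]$ we have $|\dot\omega_t|+|\ddot\omega_t|\lesssim b(j)$. Partition this interval into pieces of length $\asymp|\dot\omega_t|/b(j)$ on which the velocity changes by at most half its size. On each piece, the path spends time $O(\delta/|\dot\omega_t|)$ in any ball of radius $\delta$. Its total time in the ball is therefore
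$$O\Big(\delta\, b(j)\int_j^{j+1}|\dot\omega_t|^{-2}dt\Big).$$
If the velocity vanishes somewhere, the integral is infinite and the bound is trivial. Summing over dyadic $\delta$ in (5) gives
$$\mathbb E_x\Upsilon_j+\mathbb E_x\Upsilon_j'\lesssim k^{-1}O_j\log k.\tag{13}$$
Now (9) and (12) give $\mathbb E_x\|\Pi_kM_x\|^2\prec\gamma\log k$, which proves (a).

For $\rho>1$, (b) follows from $\Upsilon_j\lesssim1$. Assume $\rho\le1$. By (9), the windows $j>\rho^{-c}$ contribute $O_\prec(\gamma k^{-d-3}\rho^c)$ to (b) and (c). It remains to treat $j\le\rho^{-c}$.

*Transversal times.* Consider the times in $[j,j+1]$ at which $|\dot\omega_t\cdot x|>\gamma\rho^{1/3}$. They are covered by $O(\rho^{-1/3})$ intervals on which this speed exceeds $\gamma\rho^{1/3}/2$. Each contributes $O(\rho^{2/3})$ to $a_j$, for a total of $O(\rho^{1/3})$. Hence
$$\Upsilon_j\lesssim\rho^{1/3}+\int_j^{j+1}\mu_x(Z_t)\,dt,$$
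where $\mu_x=k\beta(k\omega\cdot x)\,d\omega$ and $Z_t=\{\omega:|v_t(\omega)\cdot x|\le\gamma\rho^{1/3}\}$.

*Tangential times.* The measure $\mu_x$ has bounded mass. It gives mass $O(\rho^c)$ to each ball of radius $\rho^c$ and to $\{|\omega\cdot x|>1/2\}$. So if $\mu_x(Z_t)>C\rho^c$, the $\rho^c$-separated $8$-tuples in $Z_t\cap\{|\omega\cdot x|\le1/2\}$ have product measure at least $\rho^{8c}$. Lemma 6 with $J\asymp\rho^{-c}$ and Markov's inequality give
$$\Pr_y\big(\mu_x(Z_t)>C\rho^c\big)\lesssim\rho^{8(1/3-c(n+d+2))}=\rho^2 .$$
Consequently $\Upsilon_j\lesssim\rho^c+\pi_j(x)$, where $\pi_j\ge0$ and $\mathbb E_y\mathbb E_x\pi_j\lesssim\rho^2$. Inserting this in (12), and using $k\gamma^2=\gamma/\rho$, proves (b).

For (c), write $\Pi_kB_x=A\tilde\Pi_k\Pi_kM_x$. By (3), on $C(x,R/k)$ the remaining windows contribute at most $CR^4k^{-1}\sum_jb(j)\Upsilon'_j$. Also $\Upsilon_j'\lesssim\rho^{c/2}+\sqrt{\pi_j}$, so $\Upsilon_j'^2\lesssim\rho^{c/2}\Upsilon_j'+\pi_j$. By (9) and (13),
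$$\mathbb E_x\Big(\sum_{j\le\rho^{-c}}b(j)\Upsilon_j'\Big)^2\prec\rho^{c/2}\gamma/k.$$
Multiplying by $R^8k^{-2}$ and by the volume $O((R/k)^d)$ proves (c). ∎

Part (a), independence and Markov's inequality give, simultaneously over dyadic $k$,
$$\|\Pi_kB\|\prec\sqrt{\gamma/P}\;k^{-m-1}\log^2k.\tag{14}$$
The bounded frequencies contribute $O_\prec(\gamma/\sqrt P)$. Split $B$ at frequency $1/\ell_t$ and apply Lemma 8(b) with $j=2$ to the lower part. This gives
$$\|e^{-t\Sigma}B\|_{\mathcal H}\prec\ell_t\sqrt{\gamma/P}.\tag{15}$$
For $\eta$, (3) and Bernstein's inequality give $\sup|\eta|\prec N^{-1/2}$ and $\sup|\Pi_{>k}\eta|\prec k^{-3/2}N^{-1/2}$ for $1\le k\le1/h$. Splitting at $1/h$ yields
$$\|\eta\|_*\prec h\sqrt{P/N}.\tag{16}$$

### D.2 The smoothing bound is sharp

**Lemma 10.** *For each small $\epsilon>0$, there is a dyadic $k\in[P^\epsilon/h,P^{3\epsilon}/h]$, independent of the data, with $\mathbb E_x\|\Pi_kB_x\|^2\approx\gamma k^{-d-3}$.*

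*Proof.* Put $k_1=P^{2\epsilon}/h$, so that $k_1\gamma\to\infty$, and let $F(z)=z\chi(|z|)$. Fix a nonzero smooth $\vartheta\ge0$ supported where $\nabla Y\ne0$. We test $M^0$ against
$$\Theta(x,\omega)=\vartheta(\omega)\int_1^2k_1F'(k_1\omega_s^+\cdot x)\,ds .$$
By (8), for $\omega\in\operatorname{supp}\vartheta$, $s\in[1,2]$ and all $t$,
$$|\omega_t^+-\omega_s^+|\gtrsim\gamma\min(1,|t-s|),\qquad|\omega_t^--\omega_s^+|\gtrsim\gamma.\tag{17}$$
With (5), this gives
$$\mathbb E_x\|\Theta(x,\cdot)\|_{H^{\pm1}}^2\lesssim k_1^{\pm2}\gamma^{-1}\log k_1.\tag{18}$$
For $H^{-1}$, integrate by parts once using $k_1F'(k_1u)=|\nabla u|^{-2}\nabla u\cdot\nabla[F(k_1u)]$, where $u=\omega_s^+\cdot x$. On the support, $|\nabla u|\ge1/2$.

We next compute $\mathbb E_x\langle M_x^0,\Theta\rangle$. For fixed $\omega,s,t$ and sign, the $x$ integral runs over the equator $(\omega_t^\pm)^\perp$. There $\omega_s^+\cdot x=z\sin\angle(\omega_t^\pm,\omega_s^+)$, where $z$ is one coordinate of $x$. The integral is a positive constant times
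$$k_1\int\varrho(z)F'(\lambda z)\,dz,\qquad\lambda=k_1\sin\angle(\omega_t^\pm,\omega_s^+),$$
where $\varrho$ is the density of $z$ weighted by $\bar r_t$.

Since $\varrho$ contains the factor $(1-z^2)_+^{(d-3)/2}$, its $C^2(\mathbb R)$ norm is $O(b(t))$. Also $F'$ is the second derivative of a compactly supported function. The displayed quantity is therefore $O(k_1b(t)(1+\lambda)^{-3})$.

By (17), only the sign $+$ and times with $|t-s|=O(1/(k_1\gamma))$ survive as $k_1\gamma\to\infty$. Rescale $t-s$ by $k_1|\dot\omega_s^+|$. By dominated convergence, the $t$ integral equals, up to a uniform $o(1)$,
$$\frac1{|\dot\omega_s^+|}\lim_{L\to\infty}\int_{-L}^L\!\int\varrho_s(z)F'(\lambda z)\,dz\,d\lambda=\frac1{|\dot\omega_s^+|}\lim_{L\to\infty}\int\varrho_s(z)\,2L\chi(L|z|)\,dz=\frac{C\varrho_s(0)}{|\dot\omega_s^+|}.$$
Here $\varrho_s$ is the weighted density at $t=s$ in the direction $\dot\omega_s^+$. So $\varrho_s(0)$ is a positive constant times the mean of $\bar r_s$ over unit vectors orthogonal to $\omega_s^+$ and $\dot\omega_s^+$.

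By (8), those vectors are nearly orthogonal to $x_*$. The mean is therefore $-\gamma e^{-\lambda_0s}Q_{k_0}(0)+o(\gamma)$, and $Q_{k_0}(0)\ne0$ because $k_0$ is even. It has a fixed sign, and $|\dot\omega_s^+|\asymp\gamma$. Hence $|\mathbb E_x\langle M_x^0,\Theta\rangle|\gtrsim1$.

Together with (18), this gives
$$\sqrt{\gamma/\log k_1}\lesssim\sum_k\min(k/k_1,k_1/k)\,\big(\mathbb E_x\|\Pi_kM_x^0\|^2\big)^{1/2}.$$
By the upper bound in the proof of Lemma 9, frequencies outside the stated interval are negligible. So some $k$ inside it has $\mathbb E_x\|\Pi_kM_x^0\|^2\approx\gamma$. Apply $A$, using that $M_x^0$ is even and that $\|\Pi_k(M_x-M_x^0)\|\lesssim\gamma k^{-1/2}$. ∎

## E Individual neurons move less than the data spacing

Let $\Psi_t=t\Sigma e^{-t\Sigma}$, so that $\|\Psi_tf\|_{\mathcal H}\lesssim\|e^{-t\Sigma/2}f\|_{\mathcal H}$. At fixed $\gamma$, Cauchy–Schwarz would allow one neuron to move a distance $h$ while the noise is fitted, and this would invalidate linearization. The next lemma gains a power of $P$. The idea is that a neuron responds mainly to samples near its own activation boundary.

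**Lemma 11.** *If $\kappa$ is small, then uniformly in $\theta$ and in $t\le P^2$ with $\ell_t\le hP^\kappa$,*
$$\big|\langle Ig_\theta,\Psi_tI(B+\eta)\rangle_{\mathcal H}\big|\prec hP^{-6\kappa}.$$

*Proof.* Write $\ell=\ell_t$ and treat one component of $g_\theta$. Constants in $O(\kappa)$ depend only on $d$.

**Step 1: restrict the frequencies.** Put $k_\pm=P^{\pm16\kappa}/h$, $\Pi=\Pi_{\le k_+}-\Pi_{\le k_-}$ and $G=\Pi g_\theta$. By (11), $\|I(g_\theta-G)\|_{\mathcal H}\prec P^{1/2-8\kappa}$. By (15) and (16),
$$\|\Psi_tI(B+\eta)\|_{\mathcal H}\prec\ell\sigma\lesssim hP^{-1/2+3\kappa/2}.$$
So we may replace $g_\theta$ by $G$. Note that $\|IG\|_{\mathcal H}\prec\sqrt P$ and $\|G\|_{\mathcal H}\le P^{1/2+O(\kappa)}$.

By (14) and Lemma 8(b), replacing $B$ by $\Pi B$ costs $O_\prec(\ell^2k_-+1/k_+)=O_\prec(hP^{-14\kappa})$. The expression is now Lipschitz in $(\theta,t)$ with a polynomial constant, so it suffices to work on a polynomial net.

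For $\eta$, put $f=\Psi_tG\in\mathcal H_X$, which is independent of the initialization. We have $\langle f,I\phi_{\theta'}\rangle_{\mathcal H}=a'|w'|(AK^{-1}f)(\omega')$. This has $L^2$ norm $O_\prec(\sqrt P)$ in $\omega'$. Its supremum is $O_\prec(P)$, by Lemma 8(c) and $2\phi_{\theta'}=\theta'\cdot g_{\theta'}$. Bernstein's inequality gives $\langle f,I\eta\rangle_{\mathcal H}\prec\sqrt{P/N}$, which suffices.

**Step 2: a cutoff is almost self-adjoint.** Put $\tau=h^{1-c/2}$, with $c$ from Lemma 9. Let $U$ be the slab of width $3\tau$ about $w^\perp$. Choose an even cutoff $W$ that equals one on the slab of width $\tau$, is supported on the slab of width $2\tau$, and has $j$th derivatives $O(\tau^{-j})$.

Set $\tilde W=W\Pi_{>1/\tau}$. By Leibniz's rule, it is uniformly bounded on $H^j$ for $0\le j\le2m$. By kernel localization, $\|\tilde WG-G\|_{\mathcal H}\le P^{-10}$. Its adjoint in $\mathcal H$ satisfies
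$$\tilde W^*-\tilde W=\mathcal CK^{-1},\qquad\mathcal C=K\Pi_{>1/\tau}W-W\Pi_{>1/\tau}K.$$
The operator $\mathcal C$ is uniformly bounded $H^{-m}\to H^m$ and $L^2\to H^{2m}$. For large $k\tau$,
$$\mathcal C\Pi_k=[K\tilde\Pi_k,W]\Pi_k+K\Pi_{>1/\tau}(1-\tilde\Pi_k)W\Pi_k+W\Pi_{\le1/\tau}K\Pi_k .$$
Each term has $L^2$ operator norm $O(k^{-2m}(k\tau)^{-1})$:

- For the first, use (7), the Lipschitz bound on $W$, and Schur's test.
- For the second, use $\|K\Pi_{>1/\tau}\|\lesssim\tau^{2m}$, and approximate $W$ by a polynomial of degree $k/10$ with uniform error $O((k\tau)^{-2m-1})$.
- For the third, use $K:H^{-2m-1}\to H^{-1}$.

Interpolation gives $\|\mathcal C\Pi_k\|_{L^2\to H^m}\lesssim k^{-m}\min(1,(k\tau)^{-1/2})$.

Suppose $\|v\|_{\mathcal H}\le1$ and $\|v\|\prec\ell^m$. Then the part of $K^{-1}v$ at frequencies $\asymp k$ has norm $O_\prec(k^m\min(1,(k\ell)^m))$. Summing over $k$ gives
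$$\|(\tilde W^*-\tilde W)v\|_{\mathcal H}\prec(\ell/\tau)^{1/2}.\tag{19}$$

**Step 3: remove the samples outside $U$.** Define $\Sigma'$ and $\Psi_t'$ from the form
$$\langle u,v\rangle'=\langle\mathbf 1_Uu,v\rangle_P+\langle\mathbf 1_{U^c}u,v\rangle.$$
Its expectation is $\langle u,v\rangle$, so the proofs of (10) and Lemma 8(b) apply to it.

Put $\mathcal R=(1+t\Sigma)^{-1}$ and $\mathcal R'=(1+t\Sigma')^{-1}$. For unit vectors $f_1,f_2\in\mathcal H$, let $u=\mathcal R'f_1$ and $v=\mathcal Rf_2$, so that $\|u\|,\|v\|\prec\ell^m$. The resolvent equations and $\operatorname{supp}W\subset U$ give
$$\langle(\tilde W\mathcal R'-\mathcal R\tilde W)f_1,f_2\rangle_{\mathcal H}=t\langle u,W\Pi_{\le1/\tau}v\rangle_P-t\langle W\Pi_{\le1/\tau}u,v\rangle_P-\langle f_1-u,(\tilde W^*-\tilde W)v\rangle_{\mathcal H}.$$

The even part of $W\Pi_{\le1/\tau}u$ has $\mathcal H$ norm $O(\tau^{-m}\|u\|)$. Its odd part is $W$ times a linear function of size $O(\|u\|)$. Replace the odd part by its bump interpolant from Lemma 8(a), which is supported in $U$ and has norm $O_\prec(\sqrt{T\tau}\,\|u\|)$. Do the same for $v$.

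Since $t\Sigma v$ and $t\Sigma'u$ have $\mathcal H$ norm at most one, these bounds and (19) give
$$\|\tilde W\mathcal R'-\mathcal R\tilde W\|\prec(\ell/\tau)^{1/2}+(\ell/h)^m\sqrt\tau\le h^{c/4}P^{O(\kappa)}.$$
We have $\Psi_t=\psi(\mathcal R)$ for a fixed $\psi\in C_c^\infty(\mathbb R)$. By Fourier inversion and Duhamel's formula, the same bound holds for $\tilde W\Psi_t'-\Psi_t\tilde W$.

Since $\|\Pi B\|_{\mathcal H}\prec hP^{-1/2+O(\kappa)}$, replacing $\Psi_tG$ by $f'=\tilde W\Psi_t'G$ costs $O_\prec(h^{1+c/4}P^{O(\kappa)})$. The function $f'$ depends only on the samples in $U$.

**Step 4: use independence.** Write $\Pi B=B_U+B_{U^c}$, where $B_U$ is the centered empirical average of $\mathbf 1_U(x)\Pi B_x$. Lemma 9(b), with $\gamma\rho^c\le k^{-c}$ and $1/\rho\le k$, gives
$$\int_U\|\Pi B_x\|_{\mathcal H}^2dx\prec h^{2+c/2}P^{O(\kappa)}.$$
By Bernstein's inequality, $\|f'\|_{\mathcal H}\|B_U\|_{\mathcal H}\prec h^{1+c/4}P^{O(\kappa)}$.

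For the other part, condition on which samples lie in $U$ and on their positions. The function $\Xi(x)=\langle f',\Pi B_x\rangle_{\mathcal H}$ is then fixed, and $\sup|\Xi|\lesssim\|f'\|_{\mathcal H}$. Since $\Gamma_t$ maps $L^2$ to $H^{2m}$, we also have $\|\Xi\|\lesssim k_-^{-m}\|f'\|_{\mathcal H}$.

The remaining samples are independent and uniform on $U^c$, and their number is $P|U^c|+O_\prec(\sqrt P)$. Bernstein's inequality gives $\langle f',B_{U^c}\rangle_{\mathcal H}\prec P^{-1/2+O(\kappa)}$.

Choosing $\kappa$ small in terms of $c$ and $d$ finishes the proof. ∎

## F Relating the trained network to the linear problem

Take $\kappa<10^{-3}$, and set
$$\bar\theta_i=\bar\theta_\infty(\xi_i),\qquad D=h\sigma,\qquad T_0=P^{1/1000},\qquad\Delta=P^{-1/2+1/500}.$$
By (2) and $d\ge13$, we have $D\ge P^{-0.62}$ and $\sigma\lesssim P^{-1/2+\kappa/2}$.

For a configuration $\theta=(\theta_i)$, let $\Phi_\theta u=\frac1N\sum_ig_{\theta_i}\cdot u_i$, and put $\|u\|_N^2=\frac1N\sum_i|u_i|^2$. On $\mathcal H_X$, define the kernel error
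$$\mathcal E_\theta f=\Phi_\theta(I\Phi_\theta)^*f-f.$$
The outputs of $\Phi_\theta$ and $\mathcal E_\theta$ are measured in $\|\cdot\|_*$.

### F.1 Stability of the tangent features

**Lemma 12.** *Uniformly over configurations with $\|\theta-\bar\theta\|_N\le\Delta$ and $\max_i|\theta_i-\bar\theta_i|\le\delta\le h$,*
$$\|\Phi_\theta\|\prec1,\qquad\|\Phi_\theta-\Phi_{\bar\theta}\|+\|\mathcal E_\theta\|\prec\delta/h+hP^{-1/100}.$$

*Proof.* Condition on the data, and let $\iota$ be the inclusion of $\mathcal H$ in the space with norm $\|\cdot\|_*$. Then $\|\iota\|\le1$ and $\mathbb E\,\Phi_{\bar\theta}\Phi_{\bar\theta}^*=\iota\iota^*$. Since $\|g_\theta\|_*\prec\sqrt P$, the operator Bernstein inequality bounds the deviation by $O_\prec(\sqrt{P/N})$. This gives $\|\Phi_{\bar\theta}\|\prec1$ and $\|\mathcal E_{\bar\theta}\|\prec\sqrt{P/N}$.

It remains to bound $\|v\|_*$ for $v=(\Phi_\theta-\Phi_{\bar\theta})u$ with $\|u\|_N\le1$.

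*Population norms.* A cap of radius $1/k$ contains a fraction $O_\prec(k^{-d}+\delta^d+1/N)$ of the directions, in every configuration between $\bar\theta$ and $\theta$. Pair $\Pi_kv$ with a test function $f$, and apply (4) to $A\Pi_kf$ and its first two derivatives. This gives
$$\|\Pi_kv\|^2\prec\min(1,k\delta)^2\,k^{-2m}\big(1+(k\delta)^d+k^d/N\big).$$
Put $F=\Pi_{>1/h}v$. Summing over $k$,
$$\|v-F\|_{\mathcal H}^2+T\|F\|^2\prec(\delta/h)^2+P/N.$$

*The weighted sample norm.* Write $F=\frac1N\sum u_i\cdot f_i$ with $f_i=\Pi_{>1/h}(g_{\theta_i}-g_{\bar\theta_i})=O(1)$. At most a fraction $\Delta^{2/3}$ of the neurons are displaced by more than $\Delta^{2/3}$. By (6), slab counts for the $\bar\theta_i$, and the $L^1$ bound on the kernel of $\Pi_{\le1/h}$,
$$\sup_x\frac1N\sum_i|f_i(x)|\le s:=P^\epsilon\Delta^{2/3}$$
with high probability, for any fixed $\epsilon>0$. In particular, $|F|\lesssim\sqrt s$.

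Fix a dyadic level $\lambda\in[P^{-2},C\sqrt s]$ and set $M=C's\lambda^{-2}\log N$, with $C'$ large. Discard the terms with $|u_i|<\lambda/(4s)$, which changes $F$ by at most $\lambda/4$. Keep each other term independently with probability $\min(1,M|u_i|^2/N)$, and divide it by that probability.

At each $x$, the resulting sum has variance $O(s/M)$, and its random terms are $O(s/(M\lambda))$. By Bernstein's and Markov's inequalities, some outcome has at most $2M$ terms and is within $\lambda/2$ of $F$, both on $X$ and outside a set of measure $N^{-10}$.

Round its coefficients and neurons to a grid of mesh $N^{-20}$, and call the result $F'$. Rounding changes the function by at most $\lambda/4$ outside the union $Z$ of slabs of width $O(N^{-20})$ about the rounded hyperplanes. The set $\Omega=\{|F'|>\lambda\}\cup Z$ has three properties:

- It contains every sample with $|F|>2\lambda$.
- It has measure $O(\|F\|^2/\lambda^2+N^{-10})$.
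- It belongs to a deterministic family of $\exp(O(M\log N))$ sets.

Lemma 7 gives $\lambda^2\nu(|F|>2\lambda)\prec T\|F\|^2+s/h^2$. Values below $2P^{-2}$ contribute $O_\prec(TP^{-4})$. Summing over levels,
$$\|F\|_{L^2(\nu)}\prec\sqrt T\|F\|+\Delta^{1/3}/h.$$
Finally, $\Delta^{1/3}/h\le hP^{-1/100}$ because $d\ge13$. ∎

### F.2 Early training

**Lemma 13.** *At time $T_0$, we have $\max_i|\theta_i-\bar\theta_i|\prec T_0\sigma$. There is $S\in\mathcal X$ with*
$$\|S\|_{H^{2m}}\prec T_0\sigma,\qquad\|r_{T_0}-(B+\eta+S)\|_*\prec P^{-1/100}D.$$

*Proof.* Put $u_i=\theta_i(t)-\bar\theta_t(\xi_i)$, and work while $\max|u_i|\le\Delta$ and $t\le T_0$. The Monte Carlo error of the population neurons is $O_\prec(N^{-1/2})$. By (6), the error in linearizing in $u$ is $O_\prec(\Delta^2)$. So, uniformly in $x$,
$$r_t=\bar r_t+\Phi_\theta u+O_\prec(P^{-0.99}).$$
Let $\zeta_t(\theta)=\langle\bar r_t,g_\theta\rangle_P-\langle\bar r_t,g_\theta\rangle$. Bernstein's inequality gives
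$$\zeta_t\prec b(t)P^{-1/2},\qquad\zeta_t(\theta)-\zeta_t(\theta')\prec\sqrt{\Delta/P}\quad\text{for }|\theta-\theta'|\le\Delta.$$
Let $H_{t,i}=O(b(t))$ be the Hessian of $\theta\mapsto\langle\bar r_t,\phi_\theta\rangle$ at $\bar\theta_t(\xi_i)$. Then
$$\dot u_i=-H_{t,i}u_i-\zeta_t(\bar\theta_t(\xi_i))-\langle\Phi_\theta u,g_{\theta_i}\rangle_P+O_\prec(P^{-0.74}).$$
The third term is dissipative for $\|\cdot\|_N$, so $\|u\|_N\prec\gamma P^{-1/2}$. Since $\sup|\Phi_\theta u|\lesssim\|u\|_N$, it follows that $\max|u_i|\prec T_0\gamma P^{-1/2}$. This is much smaller than $\Delta$, so the bounds hold up to $T_0$.

Uniformly in pairs of parameters, the empirical and population inner products of $g_\theta$ and $g_{\theta'}$ differ by $O_\prec(P^{-1/2})$. Within the stated error, the third term may therefore be replaced by $\langle\Phi_\theta u,g_{\bar\theta_t(\xi_i)}\rangle$. For large $n$, we have $\int_{T_0}^\infty b\le P^{-10}$. Duhamel's formula gives
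$$\theta_i(T_0)-\bar\theta_i=-\int_0^{T_0}U_t(\xi_i)\Big[\zeta_t(\bar\theta_t(\xi_i))+\langle\Phi_\theta u,g_{\bar\theta_t(\xi_i)}\rangle\Big]dt+O_\prec(P^{-0.73}).\tag{20}$$

We have exactly $r_{T_0}=\eta+\frac1N\sum_i(\phi_{\theta_i}-\phi_{\bar\theta_i})$. By Lemma 12 along the segment from $\bar\theta$ to $\theta$, the sum equals $\Phi_{\bar\theta}(\theta-\bar\theta)$ up to $O_\prec(P^{-1/100}D)$ in $\|\cdot\|_*$.

Insert (20) and replace the averages over $\xi_i$ by expectations. For the first term, $\zeta_t$ is independent of the $\xi_i$ and has size $O_\prec(P^{-1/2})$. For the second, the empirical version of $\Gamma_t(x',x)$ has uniform error $O_\prec(N^{-1/2})$. The total uniform error is $O_\prec(T_0(PN)^{-1/2})$, which is $O_\prec(P^{-0.9})$ in $\|\cdot\|_*$.

The first term becomes $B$, up to a negligible tail. The second becomes $S=-\int_0^{T_0}\Gamma_t\Phi_\theta u\,dt$, which obeys the stated bound because $\Gamma_t:L^2\to H^{2m}$ is bounded. ∎

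### F.3 Late training and proof of Theorem 4

Restart the clock at $T_0$ and put $z=Ir$. The chain rule holds almost everywhere for any selection at the kinks, since $\dot w\cdot x=0$ at almost every time with $w\cdot x=0$. The exact dynamics are therefore
$$\dot\theta=-(I\Phi_\theta)^*\Sigma z,\qquad\dot r=-\Sigma z-\mathcal E_\theta\Sigma z.\tag{21}$$

Write $z=z^0+e$, where $z_t^0=e^{-t\Sigma}I(B+\eta+S)$. By (15), (16) and Lemma 8(b),
$$\|z_t^0\|_{\mathcal H}+(1+t)\|\Sigma z_t^0\|_{\mathcal H}\prec D_t:=\sigma(\ell_t+T_0\ell_t^m).$$
By Lemma 8(a), $z_t^0$ is exponentially small for $t\ge P^2$. Integrals of $dt/(1+t)$ below therefore cost only a logarithm.

Define
$$\mathcal W(t)=\sup_{s\le t}\|e_s\|_{\mathcal H}+\int_0^t\|\Sigma e_s\|_{\mathcal H}ds,\qquad\delta(t)=\max_i|\theta_i(t)-\bar\theta_i|.$$
We have $\dot e=-\Sigma e-I\mathcal E_\theta\Sigma z$ and $\int_0^\infty\|\Sigma e^{-t\Sigma}\|\,dt\prec1$. Duhamel's formula and Lemma 13 give
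$$\mathcal W(t)\prec P^{-1/100}D+\int_0^t\|\mathcal E_\theta\Sigma z\|_*\,ds.\tag{22}$$

Stop at the first time that $\delta=h$, or $\|\theta-\bar\theta\|_N=\Delta$, or $\mathcal W=P^{-\kappa}D$. We improve all three bounds. Before this time, (21) shows that the path length in $\|\cdot\|_N$ is $O_\prec(T_0\sigma)$, which is much smaller than $\Delta$. Define $T_1$ by $\ell_{T_1}=hP^\kappa$.

*Times $t\le T_1$.* Integrating Lemma 8(c) gives
$$\delta(t)\prec T_0\sigma+\ell_t^{-d/2}(\sigma\ell_t+\mathcal W)\lesssim T_0\sigma+hP^{\kappa/2}(h/\ell_t)^{d/2-1}.$$
In particular, $\delta(t)\prec hP^{-5\kappa}$. Lemma 12 gives $\|\mathcal E_\theta\|\prec P^{\kappa/2}(h/\ell_t)^5+hP^{-1/100}$. Multiplying by $D_t$,
$$(1+t)\|\mathcal E_\theta\Sigma z_t^0\|_*\prec P^{-2\kappa}D.\tag{23}$$

*Times $t\ge T_1$.* Now $D_t\lesssim P^\kappa D$. Lemma 11 gives
$$t\sup_{\theta'}|\langle z_t^0,g_{\theta'}\rangle_P|\prec hP^{-6\kappa},\tag{24}$$
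since the contribution of $S$ is only $O_\prec(\sqrt P\,T_0\sigma\ell_t^m)$. Hence
$$\delta(t)\prec hP^{-5\kappa}+\sqrt P\,\mathcal W\lesssim hP^{-\kappa/2},\qquad\|\mathcal E_\theta\|\prec P^{-\kappa/2}.$$

Call a neuron *exceptional* if $|\theta_i-\bar\theta_i|>hP^{-3\kappa}$. Such a neuron has moved at least half that distance since $T_1$. The path length since $T_1$ is $O_\prec(P^\kappa D)$, so the exceptional fraction $\lambda$ satisfies $\sqrt\lambda\prec P^{4\kappa}D/h$.

Let $\theta'$ be $\theta$ with the exceptional neurons reset to $\bar\theta_i$. Lemma 12 gives
$$t\|\mathcal E_{\theta'}\Sigma z_t^0\|_*\prec P^{-3\kappa}\cdot P^\kappa D.$$
The difference $t(\mathcal E_\theta-\mathcal E_{\theta'})\Sigma z_t^0$ has the form $\Phi_\theta u-\Phi_{\bar\theta}u'$. Here $u$ and $u'$ are supported on the exceptional neurons, with entries bounded by (24). Its norm is $O_\prec(\sqrt\lambda\,hP^{-6\kappa})=O_\prec(P^{-2\kappa}D)$. So (23) holds for these times too.

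*Conclusion.* Before the stopping time,
$$\int_0^t\|\mathcal E_\theta\Sigma z\|_*\,ds\prec P^{-2\kappa}D+P^{-\kappa/2}\mathcal W(t).$$
By (22), $\mathcal W\prec P^{-2\kappa}D$. All three stopping conditions are improved by a power of $P$, so the stopping time is infinite with high probability.

The path has finite length, so $\theta$ converges. Also $\int\|\Sigma z\|_{\mathcal H}\,dt<\infty$, so $z_\infty=0$ and the limit interpolates. Apply $1-I$ to (21). Since it annihilates $\Sigma z$,
$$r_\infty=(1-I)\Big(r_{T_0}-\int_0^\infty\mathcal E_\theta\Sigma z\,dt\Big).$$
Lemma 8(a), Lemma 13 and the bound $\|(1-I)S\|\prec h^{2m}T_0\sigma$ now give Theorem 4. ∎

## G Learning curve and onset

Let $\bar\eta$ be the average of $\eta$ over the ensemble. It has the law of $\eta$ at width $NE$. Put $\sigma_B=\sqrt{\gamma/P}$ and $\sigma_\eta=\sqrt{P/(NE)}$. By (10), (15), (16) and Lemma 8(a),
$$\|(1-I)B\|\prec h^{m+1}\sigma_B,\qquad\|(1-I)\bar\eta\|\prec h^{m+1}\sigma_\eta.\tag{25}$$

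For the lower bounds we use an elementary fact. Let $Z_1,\dots,Z_M$ be i.i.d. centered vectors in a Hilbert space, with covariance $\mathsf C$ and norm at most $L$. Expanding the square gives
$$\operatorname{Var}\Big\|M^{-1/2}\sum_iZ_i\Big\|^2\le\big(2\|\mathsf C\|+L^2/M\big)\operatorname{tr}\mathsf C.\tag{26}$$

### G.1 Interpolation cannot remove the sampling noise

Fix a small $\epsilon>0$, take $k$ from Lemma 10, and put $\mathsf n=k^{-m-1}\sigma_B$. The summands $\Pi_kB_x$ have mean of norm $O(\gamma k^{-2m})$, covariance of norm $O(\gamma^2k^{-4m})$, and norm $O(\gamma k^{-m})$. Lemma 10 and (26) give $\|\Pi_kB\|\approx\mathsf n$.

Let $\Omega_R=\bigcup_\mu C(x_\mu,R/k)$. On each ball, separate the term of its own sample from the other, independent terms. Lemma 9(a) and (c) give
$$\|\mathbf 1_{\Omega_R}\Pi_kB\|^2\prec\mathsf n^2\big(PR^dk^{-d}+R^{d+8}\rho^{c/2}\big).$$
Here $Pk^{-d}$ and $\rho$ are at most $P^{-\epsilon}$. Take $R$ to be a sufficiently small positive power of $P$, and put $\psi_0=K\Pi_k^2B$. By (7) and Schur's test, for some $\epsilon'>0$,
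$$\|\mathbf 1_{\Omega_1}\psi_0\|\lesssim k^{-2m}\big(\|\mathbf 1_{\Omega_R}\Pi_kB\|+R^{-2}\|\Pi_kB\|\big)\prec P^{-\epsilon'}k^{-2m}\mathsf n.$$

Choose an even cutoff $\vartheta$ that equals one on $X$, is supported in $\Omega_1$, and has $j$th derivatives $O(k^j)$. Since $\|\psi_0\|_{H^j}\prec k^{j-2m}\mathsf n$ for $0\le j\le2m$, we have $\|\vartheta\psi_0\|_{H^{2m}}\prec\mathsf n$. By (14), $\|B\|_{H^{m+1-s}}\prec\sigma_B$ for every $s>0$. Sobolev interpolation, with $s$ arbitrarily small, gives
$$|\langle B,\vartheta\psi_0\rangle_{\mathcal H}|\lesssim\|B\|_{H^{m+1-s}}\|\vartheta\psi_0\|_{H^{m-1+s}}\prec k^sP^{-\epsilon'/2}\mathsf n^2.$$
On the other hand, $\langle B,\psi_0\rangle_{\mathcal H}=\|\Pi_kB\|^2\approx\mathsf n^2$.

The function $\psi=(1-\vartheta)\psi_0\in\mathcal H$ vanishes on $X$, so it is orthogonal to $IB$. Therefore
$$\mathsf n^2\prec\langle B,\psi\rangle_{\mathcal H}=\langle(1-I)B,K^{-1}\psi\rangle\prec\mathsf n\,\|(1-I)B\|.$$
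Since $k\le P^{3\epsilon}/h$ and $\epsilon$ is arbitrary,
$$\|(1-I)B\|\approx h^{m+1}\sigma_B.\tag{27}$$

### G.2 Interpolation cannot remove the initialization noise

Fix a small $\epsilon>0$ and take $k=P^\epsilon/h$, so that $k\gamma\to\infty$. We have $\|\Pi_k\phi_\theta\|^2\asymp k^{-3}$. By (8), a fixed fraction of the neurons change direction by $\gtrsim\gamma$. For these, (3) and (5) show that $\langle\Pi_k\phi_{\bar\theta_\infty(\xi)},\Pi_k\phi_\xi\rangle=o(k^{-3})$.

The mean $\gamma\Pi_ky$ is negligible. So the summands of $\Pi_k\bar\eta$ have covariance of trace $\asymp k^{-3}$ and operator norm $O(k^{-d-3})$, and they have squared norm $O(k^{-3})$. By (26), with high probability,
$$\|\Pi_k\bar\eta\|\gtrsim k^{-3/2}(NE)^{-1/2}=P^{-3\epsilon/2}h^{m+1}\sigma_\eta.$$

Suppose $\sigma_B\le P^\epsilon\sigma_\eta$. Then $(1-I)B-I\bar\eta$ has $\mathcal H$ norm $O_\prec(P^\epsilon h\sigma_\eta)$, by (15) and (16). Its image under $\Pi_k$ has norm $O_\prec(P^{-(m-1)\epsilon}h^{m+1}\sigma_\eta)$, which is negligible beside $\Pi_k\bar\eta$ because $m\ge7$. Hence, with high probability,
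$$\|(1-I)(B+\bar\eta)\|\gtrsim P^{-5\epsilon/2}h^{m+1}(\sigma_B+\sigma_\eta).$$
If instead $\sigma_B>P^\epsilon\sigma_\eta$, the same bound follows from (25) and (27).

### G.3 Proof of Theorem 1 and Corollary 2

We have shown that $\|(1-I)(B+\bar\eta)\|\approx h^{m+1}(\sigma_B+\sigma_\eta)$. Since $E\le P^\kappa$, we have $\sigma\le P^{\kappa/2}(\sigma_B+\sigma_\eta)$. The remainder in Theorem 4, averaged over the ensemble, is therefore smaller by a power of $P$. Thus
$$E_g(\bar f)\approx\gamma^{-2}h^{d+3}\Big(\frac\gamma P+\frac P{NE}\Big)=P^{-3/d}\Big(\frac1{\gamma P^2}+\frac1{\gamma^2NE}\Big),$$
which is Theorem 1.

If $P\le(\gamma N)^{1/2-\epsilon}$, then Theorem 4, (25) and (27) show that both $\gamma(f-y)$ and $\gamma(\bar f-y)$ equal $(1-I)B$ up to a vanishing relative error. The ratio of their errors tends to one.

If $P\ge(\gamma N)^{1/2+\epsilon}$, then Theorem 1 bounds the ratio by $O_\prec(\gamma N/P^2+1/E)$, which tends to zero. This proves Corollary 2. ∎
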